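# RANDOM OPTIMIZATION INDUCED EQUILIBRIUM MODELS BEYOND CONVEXITY: A SHARP WELL-POSEDNESS THRESHOLD AND THE DOUBLE-INFINITE KERNEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimization induced equilibrium models (OptEqs) use symmetric weights so that their forward pass descends a hidden objective. Their guarantees assume that this objective is convex. We show that for random ReLU OptEqs with centered Gaussian input weights, what matters is convexity on a *random half* of the neurons. Let any weight matrix receive independent random column signs, and let $p$ be the probability that its objective is not strictly convex on a random half. At every width and every nonzero input, the model fails to be well-posed with probability between $p$ and $4p$. For orthogonally invariant weights with a limiting spectrum and no large outliers, this gives an explicit sharp threshold. Below it, with high probability, the forward pass converges from every initialization at a rate independent of the width, even when the objective is nonconvex. Above it, a nonconvex objective has no local minimum at a typical input. Below the threshold we also compute the kernel at infinite width and depth. Up to scale, it is the kernel of a network with independent non-symmetric weights. For Gaussian weights its effective depth is less than $1.21$ in the convex regime and diverges at the threshold. Finally, we compute this limit for the Gaussian kernel model KerDEQ without patch splitting, and find that it attenuates features according to the norm of the input rather than the distance between inputs.

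## 1 INTRODUCTION

Deep equilibrium models (Bai et al., 2019) replace a stack of layers by the fixed point of one layer. OptEqs (Xie et al., 2021) give that fixed point a meaning. With the ReLU activation $\sigma$, their equilibrium equation

$$z=\sigma(W^\top Wz+Ux),\qquad z\in\mathbb R^n, \tag{1}$$

is the first order condition of the hidden optimization problem

$$\min_{z\ge0}\ G(z;x)=\tfrac12 z^\top Qz-\langle Ux,z\rangle,\qquad Q=I-W^\top W. \tag{2}$$

The KerDEQ paper (Anonymous) replaces the inner product in Eqn (2) by a Gaussian kernel. It views the result as a model of infinite width and depth, and it remarks that symmetric weights should cost little. It then argues for better calibration through upper bounds on the similarity of two inputs' features under random weights. Its bounds assume $\|W\|<1$, which is the condition for Eqn (2) to be strictly convex.

This leaves three questions. When is such a model well-posed? What is its limit at infinite width and depth? What does the Gaussian kernel change in that limit? The theory for independent weights does not answer them, because a symmetric matrix returns each neuron's output to that same neuron. Moreover, once $\|W\|>1$, the forward pass descends a nonconvex function and could end in a spurious equilibrium.

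We answer these questions for ReLU models with centered Gaussian input weights. Our contributions are as follows:

- For any weight matrix with random column signs, at any finite width, we determine the probability of ill-posedness at a given input within a factor of four. It is governed by convexity on a random half of the neurons (Theorem 1).
- Suppose that the weights are bounded and a random half is strongly convex with exponentially high probability. We prove global convergence at a width-independent rate, simultaneously for all inputs of dimension up to a small multiple of the width (Theorem 2). For orthogonally invariant weights with a limiting spectrum and no large outliers, we find the sharp threshold (Theorem 3).
- For these ensembles we compute the double-infinite kernel everywhere below the threshold (Theorem 4). Symmetry does not change the family of kernels. For Gaussian weights, convexity confines the model to its shallowest members (Corollary 1).
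- We compute the corresponding limit for KerDEQ with square weights, one Gaussian kernel, and a squared bandwidth proportional to the width (Theorem 5).

## 2 RELATED WORKS

### 2.1 Implicit Models

Well-posedness is usually obtained from contraction, monotonicity or a matrix inequality (El Ghaoui et al., 2021; Winston & Kolter, 2020; Revay et al., 2020). These criteria give a unique equilibrium for every injected vector in $\mathbb R^n$. For ReLU, that property requires all principal minors of $Q$ to be positive (Samelson et al., 1958), and a symmetric such matrix is positive definite. No criterion of this kind can therefore take an OptEq past convexity.

### 2.2 Infinite Wide Models

Kernels of equilibrium models with independent weights are studied by Feng & Kolter (2023), Gao et al. (2023) and Ling et al. (2024), building on the arc-cosine kernel of Cho & Saul (2009). Agarwala & Schoenholz (2022) study symmetric and orthogonal initializations with free probability and experiments.

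Our kernel computation uses the state evolution of orthogonal message passing (Ma & Ping, 2017; Rangan et al., 2019; Takeuchi, 2020). Using it to describe the minimizer of a convex problem is an established method (Gerbelot et al., 2020), and Theorem 5 is an application of it. Theorem 2 supplies the step that is missing without convexity.

### 2.3 Random Complementarity Problems

Eqn (1) is a linear complementarity problem, and it also describes equilibria of Lotka–Volterra systems. For $Q=I-sA$ with a standard Wigner matrix $A$, physics arguments predict a unique equilibrium up to $s=1/\sqrt2$ (Bunin, 2017; Biroli et al., 2018). The rigorous analysis of Akjouj et al. (2024) assumes convexity, that is $s<1/2$. After rescaling $Q$, our results reach $1/\sqrt2$. They concern centered injections, however, and not the positive growth rates used in ecology. Montanari & Richard (2016) compute the extreme value of a Gaussian quadratic form over nonnegative unit vectors. Theorem 1 gives a finite-dimensional comparison for every symmetric matrix with random signs.

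Counting by sign symmetry goes back to Wendel (1962) and Cover (1965). The first moment identity in Step 1 of Appendix A is classical in the average-case analysis of complementarity problems (see Megiddo, 1986). We add a count of eigenvectors, which gives existence, and a count of approximate solutions, which gives convergence. The strategy of ruling out approximate critical points is due to Huang & Sellke (2023) for spherical spin glasses. Our Lemma 1 is related to the projection formula of Klivans & Swartz (2011), and Lemma 2 is a local form of the coherent orientation principle (Robinson, 1992).

## 3 RANDOM OPTEQS BEYOND CONVEXITY

### 3.1 Formulation

Throughout, $U\in\mathbb R^{n\times d}$ has independent $\mathcal N(0,1)$ entries and is independent of $W$. A centered Gaussian bias is included by appending a constant coordinate to $x$. Norms are Euclidean or operator norms. The *forward pass* is

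$$z^{t+1}=\sigma(W^\top Wz^t+Ux),\qquad z^0\ge0 .$$

Put
$$\kappa(Q)=\min\{z^\top Qz:\ z\ge0,\ \|z\|=1\}.$$
We call the model *well-posed at $x$* if $\kappa(Q)>0$ and Eqn (1) has exactly one solution $z^*(x)$. This solution is then the global minimizer of Eqn (2), and the forward pass converges to it from every start.

We call $W$ *sign-symmetric* if $WD$ has the law of $W$ for every diagonal matrix $D$ of signs. An example is any fixed matrix, dense or sparse, whose columns receive independent random signs.

Let $S$ be a uniformly random subset of $\{1,\dots,n\}$, independent of the weights. Let $Q_{SS}$ be the corresponding principal submatrix, and define

$$p(a)=\mathbb P\big(\lambda_{\min}(Q_{SS})\le a\big),\qquad p=p(0),$$

with $\lambda_{\min}=+\infty$ for the empty set. All proofs are in the appendix.

### 3.2 Towards Well-Posedness without Convexity

**Theorem 1.** *Let $W$ be sign-symmetric. For every width $n$ and every $x\ne0$,*

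$$1-4p\ \le\ \mathbb P(\text{well-posed at }x)\ \le\ \mathbb P(\text{Eqn (2) has a local minimizer})\ \le\ 1-p. \tag{3}$$

*Moreover, for every real $a$,*

$$p(a)\ \le\ \mathbb P\big(\kappa(Q)\le a\big)\ \le\ 2p(a). \tag{4}$$

Thus convexity on most halves is both necessary and sufficient for well-posedness with high probability. Uniqueness alone does not exclude long plateaus, and Theorem 1 treats one input at a time. The next theorem removes both limitations.

**Theorem 2.** *For all $a,b,L>0$ there are $c,C>0$ with the following property. Let $W$ be sign-symmetric with $\|W\|^2\le L$ and $p(a)\le e^{-bn}$, and let $d\le cn$. With probability at least $1-Ce^{-cn}$:*

1. *The model is well-posed at every $x\in\mathbb R^d$.*
2. *For every $x$, every $z^0\ge0$ and every $t$,*
$$\|z^t-z^*(x)\|\le Ce^{-ct}\,\|z^0-z^*(x)\|.$$
3. *Every model $(W',U')$ with $\|W'^\top W'-W^\top W\|\le c$ and $\|U'-U\|\le c\sqrt n$ is also well-posed at every $x$.*

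**Remark 1.** The perturbation in part 3 may depend on the weights, as a training update does. Some restriction on $d$ is necessary. If $U$ is onto and $\|W\|\ge1$, then some input has no equilibrium or several, by the result recalled in Section 2.1.

### 3.3 Towards OptEqs with Infinite Width and Depth

We now let $n\to\infty$.

**Assumption 1.** For every orthogonal $O$, the matrix $WO$ has the law of $W$. Almost surely, the eigenvalue distribution of $Q$ converges weakly to a fixed compactly supported law $\mu$, and $\lambda_{\min}(Q)\to q_-:=\min\operatorname{supp}\mu$.

On the interval $\mathcal I=\{m\ge0:1+mq_->0\}$, define

$$H(m)=\int\frac{d\mu(q)}{1+mq},\qquad \Theta=\inf_{m\in\mathcal I}H(m).$$

Strongly convex objectives have $\Theta=0$. If $q_-<0$, a positive fraction of the eigenvalues of $Q$ are negative.

**Theorem 3.** *Let Assumption 1 hold.*

1. *If $\Theta<1/2$, there are $c,C>0$ depending only on $\mu$ such that, for $d\le cn$, the three conclusions of Theorem 2 hold with probability tending to one.*
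2. *If $\Theta>1/2$ and $q_-<0$, then for each $x\neq0$ the probability that Eqn (2) has a local minimizer tends to zero.*

When $\Theta<1/2$, let $m$ be the smallest solution of $H(m)=1/2$, and set

$$g=\int\Big(\frac{1-mq}{1+mq}\Big)^2d\mu(q),\qquad \lambda=\frac{2g}{1+g}. \tag{5}$$

Write $k(\rho)=\frac1\pi\big(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\big)$ for the normalized arc-cosine kernel.

**Theorem 4.** *Let Assumption 1 hold with $\Theta<1/2$. Then $0\le\lambda<1$. For fixed nonzero inputs $x,x'$ with cosine $\rho$, in probability,*

$$\frac1n\langle z^*(x),z^*(x')\rangle\ \longrightarrow\ K(x,x')=\frac{m^2\|x\|\|x'\|}{2(1-\lambda)}\,k(\rho_*),$$

*where $\rho_*$ is the unique solution in $[-1,1]$ of*

$$\rho_*=\lambda k(\rho_*)+(1-\lambda)\rho. \tag{6}$$

*The same limit holds for the forward pass started at zero and stopped at any depth $t_n\to\infty$.*

With an independent $\mathcal N(0,I/n)$ readout, the outputs therefore converge in finite-dimensional distributions to a Gaussian process with covariance $K$. The relative rates at which width and depth grow do not matter.

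**Remark 2.** Consider the network $z^{t+1}=\sigma(A_tz^t+mUx)$, where all entries of the matrices $A_t$ are independent $\mathcal N(0,2\lambda/n)$. The fixed point of its usual kernel recursion is exactly $K$. In this sense the symmetric constraint costs nothing, and the whole spectrum of $W$ acts through the two numbers $m$ and $\lambda$.

**Remark 3.** Eqn (6) gives $k(\rho_*)-\rho\sim(k(\rho)-\rho)/(1-\lambda)$ as $\rho\to1$. A plain ReLU network with $\ell$ layers has $k^{\circ\ell}(\rho)-\rho\sim\ell\,(k(\rho)-\rho)$. We therefore call $1/(1-\lambda)$ the *effective depth*.

### 3.4 Towards the Exact Similarity of KerDEQ

Let $W$ be square. With the bandwidth scaled so that the exponent has order one, the KerDEQ equation is

$$z=\sigma\big(\beta\,W^\top(Ux-Wz)\big),\qquad \beta=\exp\big(-\tfrac\gamma n\|Ux-Wz\|^2\big). \tag{7}$$

We call $\beta$ the *gate* of the equilibrium. Eqn (7) need not have a unique solution, so we describe all its solutions.

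Write $j=1-q$, and let $\langle\cdot\rangle$ denote integration against $\mu$. For $\beta\in[0,1]$, put $\omega_\beta=1/(1+m_\beta(1+\beta j))$, where $m_\beta>0$ is determined by $\langle\omega_\beta\rangle=1/2$. Define

$$g_{\beta\beta'}=4\langle\omega_\beta\omega_{\beta'}\rangle-1,\qquad e_{\beta\beta'}=4m_\beta m_{\beta'}\beta\beta'\langle j\omega_\beta\omega_{\beta'}\rangle,$$

$$V_\beta=\frac{e_{\beta\beta}}{1-g_{\beta\beta}},\qquad r(\beta)=\big\langle\omega_\beta^2\big((1+m_\beta)^2+jV_\beta\big)\big\rangle\ge\tfrac14 .$$

**Theorem 5.** *Let $W$ be square and satisfy Assumption 1 with $L:=1-q_->0$. Fix $\gamma>0$ and nonzero inputs $x,x'$ with cosine $\rho$. Uniformly over all solutions $z,z'$ of Eqn (7) at $x,x'$, with gates $\beta,\beta'$,*

$$\beta=e^{-\gamma\|x\|^2r(\beta)}+o_{\mathbb P}(1),\qquad \frac1n\langle z,z'\rangle=\tfrac12\sqrt{V_\beta V_{\beta'}}\,\|x\|\|x'\|\,k(\rho_*)+o_{\mathbb P}(1),$$

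*where $\rho_*$ is the unique solution in $[-1,1]$ of*

$$\rho_*=g_{\beta\beta'}\big(2k(\rho_*)-\rho_*\big)+\frac{e_{\beta\beta'}}{\sqrt{V_\beta V_{\beta'}}}\,\rho. \tag{8}$$

*If $\beta=\beta'$, this is Eqn (6) with $\lambda=2g_{\beta\beta}/(1+g_{\beta\beta})$. For any gates, $\rho\ge0$ implies $\rho_*\ge\rho/(1+L)^3$.*

The limiting gate equation sees only $\|x\|$, and it forces $\beta\le e^{-\gamma\|x\|^2/4}$. Features therefore vanish far from the origin, which supports the claim of low confidence there. Their cosine similarity is $k(\rho_*)$, however, and the lower bound on $\rho_*$ involves neither $\gamma$ nor $\|x-x'\|$. Two inputs on one ray stay correlated however far apart they are. At equal gates, the normalized kernel belongs to the same family as that of an OptEq.

## 4 RESULTS FOR GAUSSIAN WEIGHTS

For the usual Gaussian initialization, every quantity is explicit.

**Corollary 1.** *Let $W\in\mathbb R^{\lfloor\alpha n\rfloor\times n}$ have independent $\mathcal N(0,s^2/n)$ entries, with $\alpha,s>0$. Put*

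$$s_{\rm cvx}=\frac1{\sqrt\alpha+1},\qquad s_c=\frac1{\sqrt\alpha+1/\sqrt2}.$$

*The hidden objective is nonconvex with high probability when $s>s_{\rm cvx}$. For $s>s_c$, at each fixed $x\neq0$, it has no local minimizer with high probability. For $s<s_c$, Theorem 3(1) and Theorem 4 apply, and $\lambda\in(0,1)$ solves*

$$\frac1{s^2}=\alpha+\frac12+\sqrt{\frac\alpha2}\Big(\sqrt\lambda+\frac1{\sqrt\lambda}\Big). \tag{9}$$

*The effective depth is less than $(1+\sqrt2)/2$ whenever $s\le s_{\rm cvx}$. It tends to infinity as $s\uparrow s_c$.*

| $\alpha$ | Effective depth at $s_{\rm cvx}$ | Limiting squared norm of $W$ at $s_c$ |
|---|---|---|
| 1/4 | 1.07 | 1.54 |
| 1 | 1.11 | 1.37 |
| 4 | 1.14 | 1.23 |

Table 1: Values computed from Corollary 1.

Under the customary condition $\|W\|<1$, a Gaussian OptEq thus has little more than one effective layer. All of its deeper kernels come from objectives that are nonconvex but still well-posed.

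## 5 CONCLUSIONS

For ReLU OptEqs with sign-symmetric weights and centered Gaussian input weights, well-posedness is decided by convexity on a random half of the neurons. Under Assumption 1 this gives a sharp threshold, and below it global convergence and the exact double-infinite kernel. We have not treated the critical case $\Theta=1/2$, biases with nonzero mean, the patch splitting version of KerDEQ, or training outside the neighborhood in Theorem 2.

## REFERENCES

A. Agarwala and S. Schoenholz. Deep equilibrium networks are sensitive to initialization statistics. *ICML*, 2022.

I. Akjouj, W. Hachem, M. Maïda, and J. Najim. Equilibria of large random Lotka–Volterra systems with vanishing species: a mathematical approach. *Journal of Mathematical Biology*, 2024.

Anonymous. KerDEQ: Optimization induced deep equilibrium models via Gaussian kernel. Manuscript.

S. Bai, J. Z. Kolter, and V. Koltun. Deep equilibrium models. *NeurIPS*, 2019.

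Z. Bai and J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

G. Biroli, G. Bunin, and C. Cammarota. Marginally stable equilibria in critical ecosystems. *New Journal of Physics*, 2018.

G. Bunin. Ecological communities with Lotka–Volterra dynamics. *Physical Review E*, 2017.

Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 1965.

L. El Ghaoui, F. Gu, B. Travacca, A. Askari, and A. Tsai. Implicit deep learning. *SIAM Journal on Mathematics of Data Science*, 2021.

Z. Feng and J. Z. Kolter. On the neural tangent kernel of equilibrium models. arXiv:2310.14062, 2023.

T. Gao, X. Huo, H. Liu, and H. Gao. Wide neural networks as Gaussian processes: Lessons from deep equilibrium models. *NeurIPS*, 2023.

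C. Gerbelot, A. Abbara, and F. Krzakala. Asymptotic errors for high-dimensional convex penalized linear regression beyond Gaussian matrices. *COLT*, 2020.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

B. Huang and M. Sellke. Strong topological trivialization of multi-species spherical spin glasses. Preprint, 2023.

C. Klivans and E. Swartz. Projection volumes of hyperplane arrangements. *Discrete & Computational Geometry*, 2011.

Z. Ling, L. Li, Z. Feng, Y. Zhang, F. Zhou, R. Qiu, and Z. Liao. Deep equilibrium models are almost equivalent to not-so-deep explicit models for high-dimensional Gaussian mixtures. arXiv:2402.02697, 2024.

J. Ma and L. Ping. Orthogonal AMP. *IEEE Access*, 2017.

N. Megiddo. On the expected number of linear complementarity cones intersected by random and semi-random rays. *Mathematical Programming*, 1986.

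A. Montanari and E. Richard. Non-negative principal component analysis: Message passing algorithms and sharp asymptotics. *IEEE Transactions on Information Theory*, 2016.

S. Rangan, P. Schniter, and A. Fletcher. Vector approximate message passing. *IEEE Transactions on Information Theory*, 2019.

M. Revay, R. Wang, and I. Manchester. Lipschitz bounded equilibrium networks. arXiv:2010.01732, 2020.

S. Robinson. Normal maps induced by linear transformations. *Mathematics of Operations Research*, 1992.

H. Samelson, R. Thrall, and O. Wesler. A partition theorem for Euclidean $n$-space. *Proceedings of the AMS*, 1958.

J. Silverstein and Z. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis*, 1995.

K. Takeuchi. Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements. *IEEE Transactions on Information Theory*, 2020.

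J. Wendel. A problem in geometric probability. *Mathematica Scandinavica*, 1962.

E. Winston and J. Z. Kolter. Monotone operator equilibrium networks. *NeurIPS*, 2020.

X. Xie, Q. Wang, Z. Ling, X. Li, Y. Wang, G. Liu, and Z. Lin. Optimization induced equilibrium networks. arXiv:2105.13228, 2021.

## A PROOF OF THEOREM 1

**Notation.** Write $J=W^\top W$, $u=Ux$, $y_+=\sigma(y)$ and $y_-=\sigma(-y)$. Define
$$F(y)=y-Jy_+ .$$
Equilibria correspond bijectively to solutions of $F(y)=u$, through $z=y_+$ and $y=Jz+u$.

Let $P_S$ be the coordinate projection onto $S$, and let $\mathcal O_S=\{y:y_S\ge0,\ y_{S^c}\le0\}$. On this closed orthant, $F$ equals the linear map $A_S=I-JP_S$, and $\det A_S=\det Q_{SS}$.

The forward pass is $z^{t+1}=\sigma(z^t-\nabla G(z^t))$. The projection inequality gives $\langle\nabla G(z^t),z^{t+1}-z^t\rangle\le-\|z^{t+1}-z^t\|^2$. Since $Q\preceq I$,

$$G(z^t)-G(z^{t+1})\ge\tfrac12\|z^{t+1}-z^t\|^2. \tag{10}$$

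If $\kappa(Q)>0$, then $G$ is coercive on $z\ge0$. A minimizer exists, the iterates are bounded, and by Eqn (10) their limit points are equilibria. This proves the assertions made after the definition of well-posedness.

By sign symmetry, we may write $(J,u)=(DJ_0D,Du_0)$. Here $(J_0,u_0)$ has the law of $(J,u)$, and $D$ is an independent uniform sign matrix. Put $Q_0=I-J_0$ and $A_S^0=I-J_0P_S$. Then $A_S=DA^0_SD$, and the spectrum of $Q_{SS}$ does not depend on $D$.

**Step 1: counting equilibria.** The vector $u_0$ has a density given $J_0$. Hence, almost surely, it lies outside the range of every singular $A_S^0$, and $(A_S^0)^{-1}u_0$ has no zero coordinate when $A_S^0$ is invertible.

There is then an equilibrium with support $S$ exactly when $A_S^0$ is invertible and $D(A_S^0)^{-1}u_0\in\mathcal O_S$, and there is at most one. Exactly one of the $2^n$ sign matrices meets this sign condition. Summing over $S$, the number $N$ of equilibria satisfies
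$$\mathbb EN=\mathbb P(\det Q_{SS}\ne0)\le1 .$$

A local minimizer with support $S$ is an equilibrium with $Q_{SS}\succeq0$, so almost surely $Q_{SS}\succ0$. Restricting the sum to these sets bounds the expected number of local minimizers by $1-p$. This proves the last two inequalities in Eqn (3).

This step did not use $J\succeq0$, so it also applies to $Q-aI$. If $\kappa(Q)>a$, that objective has a minimizer. Hence $\mathbb P(\kappa(Q)>a)\le1-p(a)$, which is the lower bound in Eqn (4).

**Step 2: counting eigenvectors.** Condition on $Q_0$. Call it *generic* if, for every nonempty $S$ and $i\notin S$, its principal submatrices on $S$ and $S\cup\{i\}$ share no eigenvalue. Each condition says that a resultant does not vanish. This resultant is a nonzero polynomial, as an irreducible tridiagonal matrix with last index $i$ shows. So generic matrices are dense.

Let $Q_0$ be generic. By interlacing, every principal submatrix has simple eigenvalues. Let $v^S$ be a bottom unit eigenvector of $(Q_0)_{SS}$, extended by zeros. For $i\notin S$ we have $(Q_0v^S)_i\ne0$, since otherwise $v^S$ would also be an eigenvector on $S\cup\{i\}$.

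Let $z$ attain $\kappa(Q)$, and let $S$ be its support. Then $z_S$ is a local minimizer of the Rayleigh quotient of $Q_{SS}$, and such a local minimizer is global. Hence
$$\kappa(Q)=\lambda_{\min}((Q_0)_{SS}),\qquad Dz=\pm v^S.$$
First order optimality also gives $(Qz)_i\ge0$ for $i\notin S$.

Given $S$ and the sign $\pm$, the positivity of $z_S$ determines $D$ on $S$. The inequalities $\pm D_{ii}(Q_0v^S)_i\ge0$ determine it off $S$. So each $S$ arises from at most two sign matrices, and
$$\#\{D:\kappa(DQ_0D)\le a\}\le2\,\#\{S:\lambda_{\min}((Q_0)_{SS})\le a\}.$$

For general $Q_0$, apply this at level $a+\varepsilon$ to a generic matrix within distance $\varepsilon$. This gives the same inequality with $a+2\varepsilon$ on the right. Letting $\varepsilon\downarrow0$ and averaging over $Q_0$ completes Eqn (4).

**Step 3: uniqueness.** We have $\mathbb P(N=0)\le\mathbb P(\kappa(Q)\le0)\le2p$. Therefore
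$$\mathbb P(N\ge2)\le\mathbb EN-\mathbb P(N\ge1)\le2p .$$
The model is well-posed outside the events $\kappa(Q)\le0$ and $N\ge2$. ∎

## B PROOF OF THEOREM 2

Call $S$ *good* if $\lambda_{\min}(Q_{SS})>a$, and put $\Lambda=1+L/a$. If $S$ is good and $A_Sy=v$, then $y_S=Q_{SS}^{-1}v_S$ and $y=v+JP_Sy$. Thus $\det A_S>0$ and $\|A_S^{-1}\|\le\Lambda$.

**Lemma 1.** *For every $A\in\mathbb R^{n\times n}$, $0<\eta\le1$ and $u\sim\mathcal N(0,I_n)$,*
$$\mathbb E\,\#\{T:\operatorname{dist}(u,A\mathcal O_T)<\eta\sqrt n\}\le e^{2\sqrt\eta\,n}.$$

*Proof.* First let $A$ be invertible. For a set $Z$ of coordinates, let $y^Z$ minimize $\|Ay-u\|$ subject to $y_Z=0$. The squared residual has the law $\chi^2_{|Z|}$. For $i\in Z$, the coordinate $(A^\top(Ay^Z-u))_i$ is a nonzero linear function of $u$, because the columns of $A$ are linearly independent. It is therefore almost surely nonzero.

Given $T$, let $Z$ be the zero set of the minimizer of $\|Ay-u\|$ over $\mathcal O_T$. That minimizer equals $y^Z$. Its signs determine $T$ off $Z$, and by first order optimality the signs of the gradient determine $T$ on $Z$. So $T\mapsto Z$ is injective. Applying Markov's inequality to $e^{-\chi^2/\eta}$, the expectation is at most
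$$\sum_Z\mathbb P(\chi^2_{|Z|}<\eta^2n)\le e^{\eta n}\sum_Z(1+2/\eta)^{-|Z|/2}\le e^{\eta n}(1+\sqrt\eta)^n\le e^{2\sqrt\eta\, n}.$$

The counted condition is open in $A$. Fatou's lemma therefore extends the bound to singular matrices. ∎

Let $\mathcal E$ be the union of the images, under all the maps $A_S$, of the coordinate subspaces of codimension two. It is a finite union of subspaces of codimension at least two.

**Lemma 2.** *Let $B$ be an open ball such that every $S$ with $A_S\mathcal O_S\cap B\ne\emptyset$ is good. Suppose that some point of $B\setminus\mathcal E$ has exactly one preimage under $F$. Then every point of $B$ has exactly one preimage, and $F^{-1}$ is $\Lambda$-Lipschitz on $B$.*

*Proof.* A point $y$ with $F(y)\in B\setminus\mathcal E$ has at most one zero coordinate. If it has one, the two adjacent linear pieces agree on a hyperplane and both have positive determinant. They therefore map its two sides to opposite sides of its image. In either case $F$ is a local homeomorphism at $y$, with a $\Lambda$-Lipschitz local inverse.

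Also $\|y\|\le\Lambda\|F(y)\|$ on $F^{-1}(B)$. Hence $F$ is a proper local homeomorphism over the connected set $B\setminus\mathcal E$, and so it is a covering map. By hypothesis it has one sheet.

Almost every segment in $B$ misses $\mathcal E$, so the inverse is $\Lambda$-Lipschitz on $B\setminus\mathcal E$. It extends to a $\Lambda$-Lipschitz map $\Psi$ on $B$ with $F\circ\Psi=\mathrm{id}$.

Finally, let $F(y)\in B$. On an orthant containing $y$, the map $F$ is linear and invertible. So $y$ is a limit of points with images in $B\setminus\mathcal E$, and therefore $y=\Psi(F(y))$. ∎

**Step 1: one input.** Fix a unit vector $x_0$. Put $u=Ux_0$ and $\eta=\min(1,b/4)^2$, and let $B$ be the open ball of radius $\eta\sqrt n$ about $u$. In the notation of Appendix A,
$$\operatorname{dist}(u,A_S\mathcal O_S)=\operatorname{dist}(u_0,A_S^0D\mathcal O_S),$$
and $D\mathcal O_S$ is a uniformly random orthant. By Lemma 1, given $J_0$, the cone $A_S\mathcal O_S$ meets $B$ with probability at most $2^{-n}e^{2\sqrt\eta n}$.

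Sum this over the sets $S$ that are not good. The first hypothesis of Lemma 2 then fails with probability at most $p(a)e^{2\sqrt\eta n}\le e^{-bn/2}$. Almost surely $u\notin\mathcal E$, so by Theorem 1 the second fails with probability at most $4e^{-bn}$.

**Step 2: all inputs.** Take an $\eta/6$-net of the unit sphere with at most $(18/\eta)^d$ points. For small enough $c$, with probability at least $1-Ce^{-cn}$, the following all hold:

- Lemma 2 applies at every point of the net.
- $\|U\|\le3\sqrt n$.
- $\kappa(Q)>a$, by Eqn (4).

We work on this event. Since $\langle y_+,F(y)\rangle=y_+^\top Qy_+\ge a\|y_+\|^2$ and $y=F(y)+Jy_+$, we have
$$\|y\|\le\Lambda\|F(y)\|\quad\text{for all }y. \tag{11}$$

For a unit vector $x$, the open ball of radius $\eta\sqrt n/2$ about $Ux$ lies in one of the balls $B$. So $Ux$ has a unique preimage $y^*$. We claim that for all $y$,

$$\|y-y^*\|\le C_1\|F(y)-Ux\|,\qquad C_1=\Lambda(1+12/\eta). \tag{12}$$

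If $\|F(y)-Ux\|<\eta\sqrt n/2$, this follows from Lemma 2. Otherwise $\|Ux\|\le(6/\eta)\|F(y)-Ux\|$, and it follows by applying Eqn (11) to $y$ and $y^*$.

Positive homogeneity extends uniqueness and Eqn (12) to all $x\ne0$, and Eqn (11) covers $x=0$. This proves part 1.

**Step 3: the rate.** Put $y^{t+1}=Jz^t+Ux$ and $\Delta_t=G(z^t)-G(z^*)\ge0$. Since $\nabla G(z^*)=y^*_-$, for $t\ge1$ we have
$$\Delta_t=\langle y^*_-,y^t_+\rangle+\tfrac12(z^t-z^*)^\top Q(z^t-z^*)\le\big(\tfrac14+\tfrac12\big)\|y^t-y^*\|^2 .$$
Also $F(y^{t+1})-Ux=J(z^t-z^{t+1})$. By Eqns (12) and (10),
$$\Delta_{t+1}\le\|y^{t+1}-y^*\|^2\le 2C_1^2L^2(\Delta_t-\Delta_{t+1}).$$
Hence $\Delta_t$ decays geometrically at a rate depending only on $C_1L$, starting from $\Delta_1\le L^2\|z^0-z^*\|^2$. The same display gives $\|z^{t+1}-z^*\|^2\le2C_1^2L^2\Delta_t$. This proves part 2.

**Step 4: perturbations.** Put $J'=W'^\top W'$ and let $c\le\min(1,a/2)$. Then $\kappa(I-J')\ge a/2$, so equilibria of the perturbed model exist, and they satisfy $\|z\|\le2\|U'x\|/a$. This settles $x=0$.

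For a unit vector $x$, the preactivation $y$ of such an equilibrium satisfies
$$\|F(y)-Ux\|=\|(U'-U)x+(J'-J)z\|\le c(1+8/a)\sqrt n .$$
For small $c$ this is less than $\eta\sqrt n/2$. Lemma 2 then gives $\|y-\tilde y\|\le\Lambda c\|y-\tilde y\|$ for any two such preactivations. Taking $c<1/\Lambda$ proves part 3. ∎

## C PROOF OF THEOREM 3

Here and below we condition on the eigenvalues $q_i$. We write $Q=O\operatorname{diag}(q)O^\top$ with $O$ Haar distributed. Given $S$, the matrix $Q_{SS}$ represents the form $\operatorname{diag}(q)$ on a uniformly random subspace of dimension $|S|$.

**Part 1.** We use the escape theorem of Gordon (1988). Let $T$ be a closed subset of the unit sphere whose Gaussian width $w=\mathbb E\sup_{z\in T}\langle\xi,z\rangle$ is less than $\sqrt{h-1}$, where $\xi\sim\mathcal N(0,I_n)$. Then a uniform subspace of codimension $h$ meets $T$ with probability at most $3.5\exp(-(\sqrt{h-1}-w)^2/18)$.

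Choose $m_0\in\mathcal I$ with $H(m_0)<1/2$. For sufficiently small $a,\delta>0$ and all large $n$, the matrix $R=\operatorname{diag}(1+m_0(q_i-a))$ is positive definite, and $\operatorname{Tr}R^{-1}\le(1/2-\delta)n$.

The set $T$ of unit vectors with $\sum_iq_iz_i^2\le a$ lies in the ellipsoid $z^\top Rz\le1$. Its width is therefore at most
$$\mathbb E\|R^{-1/2}\xi\|\le\sqrt{(1/2-\delta)n}.$$
The codimension $n-|S|$ is at least $(1-\delta)n/2$, except with probability $e^{-\delta^2n/2}$. Hence $p(a)\le e^{-bn}$ for some $b>0$ and all large $n$. Theorem 2 applies with $L=2-q_-$.

**Part 2.** Represent the random subspace as the range of a standard Gaussian $n\times|S|$ matrix $X$. We have $n/|S|\to2$. By the Marchenko–Pastur theorem for real diagonal matrices (Silverstein & Bai, 1995), the eigenvalue distribution of $X^\top\operatorname{diag}(q)X/|S|$ converges to a law $\nu$. On the upper half-plane, its Stieltjes transform $f(\zeta)=\int(t-\zeta)^{-1}d\nu(t)$ satisfies

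$$\zeta f(\zeta)=1-2\int\frac{d\mu(q)}{1+qf(\zeta)}. \tag{13}$$

Suppose that $\nu$ is supported on $[0,\infty)$. Then $f$ is analytic near $(-\infty,0)$. On this half-line it is positive, has positive derivative, and tends to zero at $-\infty$.

As long as $f(\zeta)<1/|q_-|$, Eqn (13) extends to real $\zeta<0$ and gives $\zeta f(\zeta)\le1-2\Theta<0$. This forces $\zeta\le-(2\Theta-1)|q_-|$. Consequently $f(\zeta_0)=1/|q_-|$ for some $\zeta_0<0$.

Near $\zeta_0$, the function $\tau=-1/f(\zeta)$ is an analytic coordinate. It preserves the real axis and the upper half-plane, and it maps $\zeta_0$ to $q_-$. Eqn (13) reads
$$\int\frac{d\mu(q)}{q-\tau}=\tfrac12f(\zeta)\big(1-\zeta f(\zeta)\big).$$
The right side is analytic near $\tau=q_-$ and is real for real $\tau$. By Stieltjes inversion, $\mu$ has no mass near $q_-$, which is a contradiction.

Thus $\nu$ has mass on the negative axis. It follows that $p\to1$, and Theorem 1 completes the proof. ∎

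## D PROOFS OF THEOREMS 4 AND 5

### D.1 A Change of Variables

Let $Q$ be symmetric, and let $m>0$ with $I+mQ$ invertible. Put $M=(I+mQ)^{-1}(I-mQ)$, and consider the iteration

$$w^{t+1}=M|w^t|+m(I+M)u,\qquad w^0=0. \tag{14}$$

Set $y=w^t_+-w^t_-/m$. Using $(I+mQ)(I+M)=2I$, we obtain

$$F(y)-u=Qw^t_+-\frac{w^t_-}m-u=-\frac{I+mQ}{2m}\,(w^{t+1}-w^t). \tag{15}$$

So a small step in Eqn (14) makes $w^t_+$ an approximate equilibrium. We will choose $m$ so that $M$ has asymptotic trace zero. Together with the evenness of $|\cdot|$, this removes the reaction of each neuron to its own output.

The next lemma is a two-input form of standard state evolution (Rangan et al., 2019; Takeuchi, 2020). We include its conditioning proof. Convergence of empirical laws means weak convergence together with second moments, in probability.

**Lemma 3.** *For $\ell=1,2$, let $\varphi_\ell,\psi_\ell$ be bounded continuous functions with $\langle\varphi_\ell\rangle=0$ and $\langle\varphi_\ell^2\rangle<1$. Let $(\xi_1,\xi_2)$ have independent centered Gaussian rows with covariance $\Sigma$, independent of $O$. With coordinatewise products, define*
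$$f^t_\ell=O^\top|w^t_\ell|,\qquad w_\ell^{t+1}=O\big(\varphi_\ell(q)f_\ell^t+\psi_\ell(q)\xi_\ell\big),\qquad w^0_\ell=0 .$$
*Over any finite number of steps, the empirical law of the $w$'s converges to a centered Gaussian family $(Y^t_\ell)$. That of $q,\xi$ and the $f$'s converges to $(\mathsf q,\Xi,(Z^t_\ell))$. Its three components are independent, with $\mathsf q\sim\mu$, $\Xi\sim\mathcal N(0,\Sigma)$, and $(Z^t_\ell)$ centered Gaussian.*

*As $t\to\infty$, the variables $Y_\ell^t,Z^t_\ell$ converge in $L^2$ to limits $Y_\ell,Z_\ell$ that satisfy $\mathbb EZ_\ell^2=\mathbb EY_\ell^2$ and*

$$\mathbb EY_\ell Y_{\ell'}=\langle\varphi_\ell\varphi_{\ell'}\rangle\,\mathbb E|Y_\ell||Y_{\ell'}|+\langle\psi_\ell\psi_{\ell'}\rangle\Sigma_{\ell\ell'}. \tag{16}$$

*Proof.* Write $\hat w=O^\top w$. Reveal $O$ one multiplication at a time, through the relations $w=O\hat w$ and $|w|=Of$. Given the past, $O$ is uniform among the orthogonal matrices that satisfy the revealed relations.

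To multiply a new vector by $O$ or $O^\top$, split it into its projection onto the revealed vectors on its side and a remainder. The image of the projection is known. The image of the remainder is a uniform vector of the same length, orthogonal to the revealed vectors on the other side. Up to an error $o_{\mathbb P}(\sqrt n)$, it is a constant multiple of a fresh standard Gaussian vector.

If the limit of a new vector lies in the span of the earlier limits, we reveal nothing and use the corresponding combination of the earlier images. All operations are Lipschitz, so this changes later vectors by $o_{\mathbb P}(\sqrt n)$. With this convention the Gram matrices of the revealed vectors have invertible limits, and the projection coefficients converge.

Assume inductively that the stated convergence holds so far. The limit of $\hat w^{t+1}_\ell$ is
$$\hat Y^{t+1}_\ell=\varphi_\ell(\mathsf q)Z^t_\ell+\psi_\ell(\mathsf q)\Xi_\ell .$$
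Every $\hat Y$ is orthogonal to every $Z$, by independence and $\langle\varphi_\ell\rangle=0$. Every $|Y|$ is orthogonal to every $Y$, because a centered Gaussian family is symmetric.

In the limit, a new $\hat w$ therefore projects only onto earlier $\hat w$'s. Its image is a linear combination of earlier $w$'s and a fresh Gaussian vector. Likewise a new $|w|$ projects only onto earlier $|w|$'s. Its image is a linear combination of earlier $f$'s and a fresh Gaussian vector. This preserves the induction hypothesis.

Since $O$ preserves inner products, $\mathbb EZZ'=\mathbb E|Y||Y'|$ and $\mathbb EYY'=\mathbb E\hat Y\hat Y'$ for corresponding members of the families. In particular,
$$\mathbb E(Y_\ell^{t+1}-Y_\ell^t)^2=\langle\varphi_\ell^2\rangle\,\mathbb E(Z_\ell^t-Z_\ell^{t-1})^2\le\langle\varphi_\ell^2\rangle\,\mathbb E(Y_\ell^t-Y_\ell^{t-1})^2 .$$
Both sequences converge in $L^2$, and passing to the limit gives Eqn (16). ∎

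For standard Gaussians with correlation $\rho_*$, we will use
$$\mathbb EY_+Y'_+=\tfrac12k(\rho_*),\qquad \mathbb E|Y||Y'|=2k(\rho_*)-\rho_* .$$
Both $k(\rho_*)$ and $2k(\rho_*)-\rho_*$ are $1$-Lipschitz on $[-1,1]$.

### D.2 Proof of Theorem 4

The function $H$ is convex, $H(0)=1$, and $H$ takes a value below $1/2$. Hence $H'(m)<0$ at the first solution of $H(m)=1/2$.

Put $\varphi(q)=(1-mq)/(1+mq)$. Direct computation gives
$$\langle\varphi\rangle=2H(m)-1=0,\qquad g=\langle\varphi^2\rangle=1+4mH'(m)<1 .$$
So $0\le\lambda<1$.

Run Eqn (14) for $x$ and $x'$. This is the iteration of Lemma 3 with $\varphi_\ell=\varphi$, $\psi_\ell=m(1+\varphi)$, $\xi_1=O^\top Ux$ and $\xi_2=O^\top Ux'$. These functions are bounded and continuous near $[q_-,1]$, which suffices for large $n$.

Theorem 3 makes Eqn (12) available. Together with Eqn (15), it gives, with probability tending to one,
$$\|w^t_+-z^*\|\le C\|w^{t+1}-w^t\| .$$
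Let first $n$ and then $t$ tend to infinity. The right side divided by $\sqrt n$ vanishes, so the kernel converges to $\mathbb E(Y_1)_+(Y_2)_+$.

Since $\langle\psi_\ell^2\rangle=m^2(1+g)$, Eqn (16) gives
$$\mathbb EY_1^2=m^2\|x\|^2\frac{1+g}{1-g}=\frac{m^2\|x\|^2}{1-\lambda},$$
and likewise for $Y_2$. Their correlation satisfies $\rho_*=g(2k(\rho_*)-\rho_*)+(1-g)\rho$. This rearranges to Eqn (6), whose solution is unique by contraction.

The assertion about depth $t_n$ follows from part 2 of Theorem 2. ∎

### D.3 Proof of Theorem 5

**A fixed gate.** Put $h=Ux$. For fixed $\beta\in[0,1]$, the first equation in Eqn (7) has a unique solution $z_\beta$. It minimizes
$$\tfrac12\|z\|^2+\tfrac\beta2\|h-Wz\|^2\quad\text{over }z\ge0 .$$
This is a problem of the form of Eqn (2), with matrix $Q_\beta=I+\beta J\succeq I$ and injection $\beta W^\top h$. Its solution is $1$-Lipschitz in the injection, and this fact replaces Eqn (12).

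Write $W=\tilde O\operatorname{diag}(\sqrt j)O^\top$ with $O$ Haar and independent of $\tilde O$, and put $\xi=\tilde O^\top h$. Eqn (14), with $Q_\beta$ and $m_\beta$, is the iteration of Lemma 3 with
$$\varphi=2\omega_\beta-1,\qquad \psi=2m_\beta\beta\sqrt j\,\omega_\beta .$$
Here $\langle\varphi\rangle=0$ and $|\varphi|<1$.

Use $\beta$ for $x$ and $\beta'$ for $x'$. Then $\langle\varphi_1\varphi_2\rangle=g_{\beta\beta'}$ and $\langle\psi_1\psi_2\rangle=e_{\beta\beta'}$. As in Appendix D.2, we obtain $\mathbb EY_1^2=V_\beta\|x\|^2$. For positive gates we also obtain the stated inner product and Eqn (8). Its solution is unique because $|g_{\beta\beta'}|<1$.

Since $w_+=(|w|+w)/2$, the empirical law of $O^\top z_\beta$ converges, jointly with $(j,\xi)$, to that of $\omega_\beta(Z+m_\beta\beta\sqrt j\,\Xi)$. The coordinates of $\tilde O^\top(h-Wz_\beta)$ therefore have limit
$$(1+m_\beta)\omega_\beta\Xi-\sqrt j\,\omega_\beta Z .$$
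Thus $\|h-Wz_\beta\|^2/n\to\|x\|^2r(\beta)$. Jensen's inequality gives $r(\beta)\ge\langle\omega_\beta\rangle^2=1/4$.

**All equilibria.** Comparison with $z=0$ gives $\|h-Wz_\beta\|\le\|h\|$. Strong convexity then gives
$$\|z_\beta-z_{\beta'}\|\le|\beta-\beta'|\,\|W\|\|h\|$$
for a single input. The convergences above are therefore uniform in the gates.

Every solution of Eqn (7) equals $z_\beta$ at its own gate. That gate is at least $e^{-\gamma\|h\|^2/n}$, so it stays away from zero. Both asymptotic formulas follow. For equal gates, $e_{\beta\beta}/V_\beta=1-g_{\beta\beta}$, which turns Eqn (8) into Eqn (6).

**The lower bound.** Both $\omega_\beta$ and $\omega_{\beta'}$ decrease in $j$, so Chebyshev's association inequality gives $g_{\beta\beta'}\ge0$.

On the support of $\mu$, the quantity $\tau=m_\beta(1+\beta j)$ varies by a factor of at most $1+L$. Since $\langle1/(1+\tau)\rangle=1/2$, it lies in $[1/(1+L),1+L]$. Hence
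$$1-g_{\beta\beta}=\Big\langle\frac{4\tau}{(1+\tau)^2}\Big\rangle\ge\frac1{1+L}.$$
Each $\omega_\beta$ also varies by a factor of at most $1+L$, so $e_{\beta\beta'}\ge(1+L)^{-2}\sqrt{e_{\beta\beta}e_{\beta'\beta'}}$.

The coefficient of $\rho$ in Eqn (8) is thus at least $(1+L)^{-3}$, and the first term is nonnegative. ∎

## E PROOF OF COROLLARY 1

We use standard facts about Gaussian matrices (Bai & Silverstein, 2010). Assumption 1 holds, and $\|W\|\to s(1+\sqrt\alpha)$. The submatrix formed by a random half of the columns has norm tending to $s(\sqrt\alpha+1/\sqrt2)$. This gives the nonconvexity statement. For $s>s_c$ it also gives $p\to1$, and Theorem 1 applies.

To the right of the spectrum of $J$, the Cauchy transform $\mathcal G(\zeta)=\langle(\zeta-j)^{-1}\rangle$ satisfies
$$\zeta=\frac1{\mathcal G}+\frac{\alpha s^2}{1-\theta},\qquad \theta=s^2\mathcal G\in\Big(0,\frac1{1+\sqrt\alpha}\Big).$$
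With $\zeta=1+1/m$, we have
$$H(m)=(\zeta-1)\mathcal G=\tfrac12+\theta\big(\Phi(\theta)-s^{-2}\big),\qquad \Phi(\theta)=\frac1{2\theta}+\frac\alpha{1-\theta}.$$

The function $\Phi$ decreases from infinity to $s_c^{-2}$ as $\theta$ increases to $1/(1+\sqrt{2\alpha})$. For $s<s_c$, it therefore crosses $s^{-2}$ in this range. Up to and just beyond the crossing we have $(\zeta-1)\mathcal G>0$, so $m\in\mathcal I$. Hence $\Theta<1/2$, and the crossing gives the first solution of $H(m)=1/2$.

At that point $\zeta-1=1/(2\mathcal G)$. Differentiating the equation for $\mathcal G$ gives
$$1+g=-4(\zeta-1)^2\mathcal G'(\zeta)=\Big(1-\frac{\alpha\theta^2}{(1-\theta)^2}\Big)^{-1}.$$
Thus $\lambda=2\alpha\theta^2/(1-\theta)^2$. Substituting this into $\Phi(\theta)=s^{-2}$ yields Eqn (9).

If $s\le s_{\rm cvx}$, Eqn (9) gives
$$\sqrt\lambda+\frac1{\sqrt\lambda}\ge2\sqrt2+\frac1{\sqrt{2\alpha}} .$$
So $\lambda<3-2\sqrt2$, and $1/(1-\lambda)<(1+\sqrt2)/2$. As $s\uparrow s_c$, Eqn (9) gives $\lambda\uparrow1$. ∎
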